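# Bayes-Optimal Fair Classification with Multiple Incompletely Observed Sensitive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Known characterizations of Bayes-optimal fair classifiers need the exact probability that an individual belongs to each sensitive group. These probabilities are not identified when people withhold features or when the features come from separate sources. We remove this requirement from the theorem of Yang, Huang and Chang (2025), and characterize the best classifier that is fair under every distribution compatible with the data. The result covers mean difference and mean ratio for Demographic Parity, Equal Opportunity, Predictive Equality and Accuracy Parity.

The single threshold becomes a staircase of nested thresholds. With missing features and an atomless input distribution, four acceptance probabilities suffice for the first three notions and six for Accuracy Parity, however many groups there are. Both counts are attained. If the sizes of the $M$ groups are also known, the count for Demographic Parity rises to exactly $2M+2$ for $M\ge3$. We also find a sharp level of missingness beyond which only trivial deterministic classifiers meet a mean ratio constraint. For finite data we give an exact algorithm that is polynomial in the number of sensitive features.

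## 1 Introduction

Classifiers used in lending, hiring and health care are often required to treat demographic groups alike. Demographic Parity (DP), Equal Opportunity (EO), Predictive Equality (PE) and Accuracy Parity (AP) each specify a rate to compare across groups. The *mean difference* (MD) and *mean ratio* (MR) measure how far a group's rate is from the overall rate. A classifier of least risk under such a constraint is called a Bayes-optimal fair classifier.

Menon and Williamson (2018) described this classifier for one binary sensitive feature. Yang et al. (2025, Theorems 1 and 2) treated multiple features, all four notions and both measures. Their classifier compares the class probability with one instance-dependent threshold, a weighted sum of group membership probabilities. Related forms appear in Chen et al. (2024), Xian and Zhao (2024), Zeng et al. (2024), Hou and Zhang (2024), Chzhen et al. (2025) and Zhang et al. (2026).

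Each of these results fixes one joint distribution of inputs, labels and sensitive features. That distribution is harder to know as features are added, because one unanswered question leaves a person's intersectional group undetermined. Yang et al. name partially available and missing sensitive features as an open direction. For such data, Kallus et al. (2022) bound the disparities of a given classifier, and Wang et al. (2020) train under worst-case constraints. Neither determines the form of the optimum. Table 1 summarizes the comparison, and Appendix A gives details.

| | Yang et al. | Xian and Zhao; Chzhen et al. | Kallus et al. | Wang et al. | This paper |
|---|---|---|---|---|---|
| Membership may be unidentified | | | ✓ | ✓ | ✓ |
| Optimizes the classifier | ✓ | ✓ | | ✓ | ✓ |
| Gives the form of the optimum | ✓ | ✓ | | | ✓ |

*Table 1: Comparison with the closest work.*

Our contributions are the following.

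- We give necessary and sufficient conditions for Bayes optimality when membership probabilities are only partly known (Theorem 1). The characterizations of Yang et al. are the case of complete data.
- We find the acceptance probabilities explicitly and determine how many are needed (Theorems 2, 3 and 5).
- We show that single thresholds no longer suffice. Beyond a sharp level of missingness, deterministic rules are trivial under MR for every distribution of inputs and labels (Theorem 4).
- We solve the finite problem exactly without enumerating the exponentially many groups (Theorem 6).

## 2 Background and Notation

### 2.1 Binary Classification

Let $X\in\mathcal X$ be the input, $Y\in\{0,1\}$ the label, and $\eta(x)=P(Y=1\mid X=x)$. Let $\mathcal F$ be the set of measurable $f:\mathcal X\to[0,1]$. The prediction $\hat Y_f$ equals $1$ with probability $f(X)$, using a coin independent of everything else. For $c\in[0,1]$, the cost-sensitive risk is
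$$R_{cs}(f)=(1-c)P(\hat Y_f=0,Y=1)+cP(\hat Y_f=1,Y=0)=(1-c)P(Y=1)+E[(c-\eta)f].$$

### 2.2 Fairness-Aware Learning with Incomplete Features

There are $K$ finite-valued sensitive features. Their combination $S=(A_1,\dots,A_K)$ takes $M$ values, which we identify with $[M]$.

We encode a fairness notion by two disjoint sets of labels, shown in Table 2.

| | DP | EO | PE | AP |
|---|---|---|---|---|
| $T_1$ | $\{0,1\}$ | $\{1\}$ | $\{0\}$ | $\{0\}$ |
| $T_0$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\{1\}$ |

*Table 2: The four fairness notions.*

Put $T=T_0\cup T_1$ and assume $\pi=P(Y\in T)>0$. Write $P_T$ and $E_T$ for conditioning on $Y\in T$. The overall and group rates are
$$r(f)=P_T(Y\in T_{\hat Y_f}),\qquad r_m(f;P)=P_T(Y\in T_{\hat Y_f}\mid S=m).$$
For the four notions these are selection, true positive, false positive and error rates. With $\pi^j(x)=P(Y\in T_j\mid X=x)$ and $\omega=(\pi^1-\pi^0)/\pi$, we have $r(f)=r(0)+E[\omega f]$ and $r(1-f)=1-r(f)$.

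Our knowledge is a nonempty family $\mathcal P$ of distributions of $(X,S,Y)$ with a common $(X,Y)$-marginal. Complete data means that $\mathcal P$ is a singleton.

**Definition 1 (Missing Features).** We know the distribution of $(X,Y,O)$, where $O\subseteq[M]$ is the nonempty set of groups consistent with what the individual disclosed. The family $\mathcal P$ consists of all completions with $S\in O$. Nothing is assumed about why features are missing.

**Definition 2 (Separate Sources).** We know the distributions of $(X,Y)$ and of each $(X,A_k)$. The family $\mathcal P$ consists of all distributions with these marginals.

For $P\in\mathcal P$, let $v_m^P(x)=(v^1,v^0)$, where $v^j=P(S=m,Y\in T_j\mid X=x)$.

**Definition 3 (Local Family).** The family $\mathcal P$ is *local* if, for every $m$, there are sets $V_m(x)\subseteq[0,1]^2$ such that:

- $V_m(x)$ is the convex hull of finitely many measurable functions of $x$;
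- up to null sets, the functions $v_m^P$, $P\in\mathcal P$, are exactly the measurable selections of $V_m$.

**Lemma 1.** *Complete data, missing features and separate sources all give local families.*

*For missing features, $V_m(x)$ is the rectangle*
$$P(O=\{m\},Y\in T_j\mid x)\le v^j\le P(m\in O,Y\in T_j\mid x),\qquad j=0,1.$$

*For separate sources and $m=(m_1,\dots,m_K)$, it is the polygon*
$$0\le v^j\le\pi^j,\qquad F^--(1-\pi^0-\pi^1)\le v^0+v^1\le F^+,$$
*where $F^-=\big(1-\sum_kP(A_k\ne m_k\mid x)\big)_+$ and $F^+=\min_kP(A_k=m_k\mid x)$.*

All proofs are in Appendix C.

## 3 General Approximate Fairness Measures

We use the symmetrized measures of Yang et al. The MD constraint is $|r_m-r|\le\delta$. The MR constraint is $r_m\ge\delta r$ together with $1-r_m\ge\delta(1-r)$. Here $\delta\in[0,1]$. Both say that $\ell(r)\le r_m\le u(r)$, where
$$\ell(t)=\tfrac12+\kappa(t-\tfrac12)-\epsilon,\qquad u(t)=\tfrac12+\kappa(t-\tfrac12)+\epsilon.$$
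For MD, $(\kappa,\epsilon)=(1,\delta)$. For MR, $(\kappa,\epsilon)=(\delta,(1-\delta)/2)$. Perfect fairness is the case $\epsilon=0$.

**Definition 4 (Certified Fairness).** A classifier $f$ is *certifiably fair* if $\ell(r(f))\le r_m(f;P)\le u(r(f))$ for all $P\in\mathcal P$ and all $m$ with $P_T(S=m)>0$. It is *Bayes-optimal* if it minimizes $R_{cs}$ among such classifiers.

For a local family, define
$$\phi_m^+(x,z,t)=\max_{v\in V_m(x)}\big[v^1(z-u(t))+v^0(1-z-u(t))\big],$$
$$\phi_m^-(x,z,t)=\max_{v\in V_m(x)}\big[v^1(\ell(t)-z)+v^0(\ell(t)-1+z)\big],$$
and $C_m^\pm(f,t)=E[\phi_m^\pm(X,f(X),t)]$. These functionals are jointly convex in $(f,t)$.

The smallest possible value of $P(S=m,Y\in T)$ is $p_m=E[\min_{v\in V_m(X)}(v^1+v^0)]$. Let $\mathcal M=\{m:p_m>0\}$, and define the closed, possibly empty, interval
$$I(x,t)=\{z\in[0,1]:\phi_m^\pm(x,z,t)\le0\text{ for all }m\notin\mathcal M\}.$$
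If no group can be empty, then $I(x,t)=[0,1]$.

**Lemma 2.** *Let $\mathcal P$ be local and $t=r(f)$. The following are equivalent.*

1. *$f$ is certifiably fair.*
2. *$C_m^\pm(f,t)\le0$ for all $m$.*
3. *$C_m^\pm(f,t)\le0$ for $m\in\mathcal M$, and $f(x)\in I(x,t)$ almost everywhere.*

## 4 Bayes-Optimal Fair Classifiers

We assume $\epsilon>0$ in this section. Appendix B treats perfect fairness.

### 4.1 The General Form

Let $\mathcal D$ be the convex set of $(f,t)\in\mathcal F\times\mathbb R$ with $f(x)\in I(x,t)$ almost everywhere. For $\lambda_m^\pm\ge0$ and $\nu\in\mathbb R$, put
$$\mathcal L(f,t)=R_{cs}(f)+\nu\,(t-r(f))+\sum_{m\in\mathcal M}\frac{\lambda_m^+C_m^+(f,t)+\lambda_m^-C_m^-(f,t)}{p_m}.$$
Then $\Psi(t)=\inf\{\mathcal L(f,t):(f,t)\in\mathcal D\}$ is a convex function of one variable.

For fixed $t$, let $\gamma_m^\pm(x,s)=\pm\,\partial_z\phi_m^\pm(x,s,t)/p_m$, using right derivatives. This is $(v^1-v^0)/p_m$ at the membership vector least favorable to accepting $x$ with probability $s$. Define
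$$H(x,s)=\eta(x)-c+\nu\,\omega(x)-\sum_{m\in\mathcal M}\big[\lambda_m^+\gamma_m^+(x,s)-\lambda_m^-\gamma_m^-(x,s)\big].\tag{1}$$
This score is nonincreasing in $s$. Let $\Pi_I$ denote projection onto an interval $I$.

**Theorem 1 (Bayes-Optimal Fair Classifier for MD and MR).** *Let $\mathcal P$ be local. A Bayes-optimal classifier exists. There are $\nu\in\mathbb R$ and $\lambda_m^\pm\ge0$, with $\sum_m(\lambda_m^++\lambda_m^-)\le1/(2\epsilon)$, such that a certifiably fair $f$ with $t=r(f)$ is Bayes-optimal if and only if:*

*(i) for almost every $x$ and some $\alpha(x)\in[0,1]$,*
$$f(x)=\Pi_{I(x,t)}\left(\int_0^1\big(\mathbf 1[H(x,s)>0]+\alpha(x)\mathbf 1[H(x,s)=0]\big)\,ds\right);\tag{2}$$

*(ii) $\lambda_m^\pm C_m^\pm(f,t)=0$ for every $m\in\mathcal M$;*

*(iii) $t$ minimizes $\Psi$.*

*For a certifiably fair $f$, these conditions are sufficient with any $\nu$ and any $\lambda_m^\pm\ge0$.*

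**Corollary 1 (Complete Data).** *If $\mathcal P$ is a singleton, put $\lambda_m=\lambda_m^+-\lambda_m^-$ and $\Lambda=\sum_m\lambda_m$. Then (2) becomes $f=\mathbf 1[H>0]+\alpha\mathbf 1[H=0]$, with*
$$H(x)=\eta(x)-c+\kappa\Lambda\,\omega(x)-\sum_{m\in\mathcal M}\lambda_m\frac{v_m^1(x)-v_m^0(x)}{p_m}.$$

This is the score in Theorems 1 and 2 of Yang et al. In their notation, $(v_m^1-v_m^0)/p_m=\sum_yb_m^y\gamma_m^y$ and $\omega=\sum_{m,y}a_mb_m^y\gamma_m^y$. They allow an arbitrary constant $\alpha$. When ties have positive probability, $\alpha(x)$ must instead be chosen to satisfy fairness and (ii), as is already known (Zeng et al., 2024; Hou and Zhang, 2024).

### 4.2 The Number of Acceptance Probabilities

Formula (2) appears to allow a continuum of values. In fact the score changes only at a few points, and these points are shared by all inputs and all groups.

**Theorem 2 (Staircase Form).** *Let $f$ be Bayes-optimal, and write $\ell=\ell(r(f))$ and $u=u(r(f))$. Let $G$ consist of the points of $[0,1]$ in the applicable list:*

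- *$0,\ell,u,1$, for DP, EO or PE with any local family;*
- *$0,\ell,u,1-u,1-\ell,1$, for AP with missing features;*
- *these six points and $1/2$, for AP with separate sources.*

*Then $H(x,\cdot)$ is constant between consecutive points of $G$, and $f(x)\in G$ for almost every $x$ at which none of these constants is zero. If $X$ is atomless, some Bayes-optimal classifier takes values only in $G$.*

*For DP, EO and PE, write $V_m(x)=[L_m(x),U_m(x)]\times\{0\}$ and clip $\ell,u$ to $[0,1]$. Away from ties,*
$$f=\ell\,\mathbf 1[H_1>0]+(u-\ell)\,\mathbf 1[H_2>0]+(1-u)\,\mathbf 1[H_3>0],\tag{3}$$
*where, with sums over $\mathcal M$,*
$$H_2=\eta-c+\nu\omega-\sum_m(\lambda_m^+-\lambda_m^-)\frac{L_m}{p_m},$$
$$H_1=H_2+\sum_m\lambda_m^-\frac{U_m-L_m}{p_m},\qquad H_3=H_2-\sum_m\lambda_m^+\frac{U_m-L_m}{p_m}.$$
*At inputs where $U_m(x)>0$ for some $m\notin\mathcal M$, set $H_1=+\infty$ and $H_3=-\infty$.*

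Uncertainty about membership thus splits one threshold into three. Between the outer two, the acceptance probability is an endpoint of the permitted range of group rates.

**Remark 1 (Attribute-Aware Setting).** Suppose that $O$ is part of the input, and consider DP. Then $L_m=\mathbf 1[O=\{m\}]$ and $U_m=\mathbf 1[m\in O]$. A complete record faces a single group-wise threshold. An incomplete record with $O\subseteq\mathcal M$ faces three thresholds on $\eta$:
$$c-\nu-\sum_{m\in O}\lambda_m^-/p_m,\qquad c-\nu,\qquad c-\nu+\sum_{m\in O}\lambda_m^+/p_m.$$

**Theorem 3 (Four and Six Are Attained).** *Fix a notion, and take MD with $0<\delta<1/4$ or MR with $2/3<\delta<1$. There are missing-feature problems with $M=2$, uniform $X$ and arbitrarily small $P(|O|>1)$ in which every Bayes-optimal classifier takes four values with positive probability. For AP it takes six.*

A single threshold with a constant tie-breaking probability takes at most three values. No choice of score makes it optimal in these problems.

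### 4.3 Deterministic Classifiers

With complete data and atomless $X$, some deterministic classifier is optimal. Under MR, moderate missingness rules out all nontrivial deterministic classifiers, whatever the distribution of $(X,Y)$.

**Theorem 4.** *Consider missing features, MR and any of the four notions. Suppose that $P(|O|=1\mid X,Y)\le q$ and $E[\,|O|\mid X,Y]\ge d$ almost surely. If*
$$\delta d>(2-\delta)q,\tag{4}$$
*then every certifiably fair $f:\mathcal X\to\{0,1\}$ has $r(f)\in\{0,1\}$.*

*Condition (4) is sharp. Suppose it fails, and $O$ is independent of $(X,Y)$ with $P(O=\{m\})=q/M$ and $P(m\in O)=d/M$. Then every deterministic $f$ with $r(f)=1/2$ is certifiably fair.*

For example, let each of $K$ features be withheld with probability $\rho$, independently of each other and of $(X,Y)$. We may take $q=(1-\rho)^K$ and $d=(1+\rho)^K$, so $d/q\ge e^{2K\rho}$. At $\delta=0.8$, condition (4) holds once $K\rho\ge0.21$. With three features and 7% nonresponse on each, the only certifiably fair deterministic DP classifiers are constant.

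### 4.4 Known Group Sizes

A census may supply the shares $a_m=P_T(S=m)>0$. Let $\mathcal P_a$ be the set of completions in Definition 1 that have these shares, and assume it is nonempty. This family need not be local. The staircase persists, but the number of steps now grows with $M$.

**Theorem 5.** *Consider $\mathcal P_a$ with DP, EO or PE.*

*(a) Every Bayes-optimal classifier has the form (1)–(2), with $\mathcal M=[M]$, $I=[0,1]$, $\nu=\kappa\sum_m(\lambda_m^+-\lambda_m^-)$ and*
$$\gamma_m^+(x,s)=\frac{P(Y\in T,\ m\in O,\ \max_{k\in O}\theta_k^{m+}<s\mid x)}{\pi a_m},$$
$$\gamma_m^-(x,s)=\frac{P(Y\in T,\ m\in O,\ \max_{k\in O}\theta_k^{m-}<1-s\mid x)}{\pi a_m},$$
*for some $\lambda_m^\pm\ge0$ and $\theta^{m\pm}\in[0,1]^M$ with $\theta_m^{m\pm}=0$.*

*(b) If $X$ is atomless, some Bayes-optimal classifier takes at most $2M+2$ values.*

*(c) For every $M\ge3$ and $0<\epsilon<1/2$, under either measure, there is a DP problem with uniform $X$ whose almost surely unique Bayes-optimal classifier takes $2M+2$ values with positive probability.*

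## 5 Algorithm

Consider the uniform distribution on $n$ records $(x_i,y_i,O_i)$, in which each feature is either disclosed or missing. There may be $2^K$ or more groups, but at most $n$ of them need their own constraints.

**Algorithm 1 (Exact Optimization with Missing Features).** Below, $i$ ranges over the records with $y_i\in T$.

1. Let $\mathcal M$ be the set of groups that occur as some $O_i=\{m\}$.
2. Introduce a variable $f(x)\in[0,1]$ for each distinct input. Put $e_i=f(x_i)$ if $y_i\in T_1$ and $e_i=1-f(x_i)$ otherwise. Let $t$ be the average of the $e_i$.
3. Introduce $\xi_i^\pm\ge0$ with $\xi_i^+\ge e_i-u(t)$ and $\xi_i^-\ge\ell(t)-e_i$. Set $\xi_i^\pm=0$ whenever $|O_i\cap\mathcal M|<|O_i|$.
4. Minimize $R_{cs}(f)$ subject to these conditions and, for every $m\in\mathcal M$,
$$\sum_{O_i=\{m\}}(e_i-u(t))+\sum_{O_i\supsetneq\{m\}}\xi_i^+\le0,\qquad \sum_{O_i=\{m\}}(\ell(t)-e_i)+\sum_{O_i\supsetneq\{m\}}\xi_i^-\le0.$$

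**Theorem 6.** *For all four notions and both measures, Algorithm 1 returns a Bayes-optimal classifier for this distribution. It solves a linear program with $O(n)$ variables and constraints, in time polynomial in $n$, $K$ and the bit length of the data.*

## 6 A Worked Example

Let $X$ be uniform on $[0,1]$, with $\eta(x)=x$ and $c=1/2$. Independently of $(X,Y)$, let $O$ be uniform on $\{1\},\{2\},\{1,2\}$. Impose DP under MR with $\delta=0.8$. Then $L_m=p_m=1/3$ and $U_m=2/3$.

Take $t=1/2$, $\nu=0$ and $\lambda_m^\pm=1/8$. The three scores are $x-\frac14$, $x-\frac12$ and $x-\frac34$. So (3) accepts with probabilities $0,\ 0.4,\ 0.6,\ 1$ on the four quarters of $[0,1]$. This classifier has rate $1/2$, and
$$C_m^\pm=\tfrac23\cdot\tfrac14\cdot0.4-\tfrac13\cdot\tfrac14\cdot(0.6+0.2)=0.$$
The substitution $(f(x),t)\mapsto(1-f(1-x),1-t)$ preserves $\mathcal L$, so $t=1/2$ minimizes $\Psi$. By Theorem 1 the classifier is Bayes-optimal.

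Its error rate is $0.30$, against $0.25$ with no constraint. By Theorem 4, every certifiably fair deterministic classifier is constant and has error rate $0.50$.

## 7 Conclusion

The threshold rule for multiple sensitive features is the complete-data case of a staircase rule. With missing features or separate sources, the heights of the steps depend only on the overall rate and the tolerance. Their number does not grow with the number of groups. Known group sizes can force two new steps for each group.

## References

Chen, W., Klochkov, Y., and Liu, Y. (2024). Post-hoc bias scoring is optimal for fair classification. *ICLR*.

Chzhen, E., Hebiri, M., and Taturyan, G. (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.*, 1.

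Hou, X. and Zhang, L. (2024). Finite-sample and distribution-free fair classification. arXiv:2410.16477.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1(2).

Kallus, N., Mao, X., and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*, 68(3).

Kassam, S. A. (1981). Robust hypothesis testing for bounded classes of probability densities. *IEEE Trans. Inform. Theory*, 27(2).

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 139(1).

Menon, A. K. and Williamson, R. C. (2018). The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.

Rudloff, B. and Karatzas, I. (2010). Testing composite hypotheses via convex duality. *Bernoulli*, 16(4).

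Wang, S., Guo, W., Narasimhan, H., Cotter, A., Gupta, M., and Jordan, M. I. (2020). Robust optimization for fairness with noisy protected groups. *NeurIPS*.

Xian, R. and Zhao, H. (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

Yang, Y., Huang, Y., and Chang, X. (2025). Bayes-optimal fair classification with multiple sensitive features. arXiv:2505.00631.

Zeng, X., Jiang, K., Cheng, G., and Dobriban, E. (2024). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.

Zhang, L., Li, Y., Feng, X., Zhang, J., Yu, F., and Chen, C. (2026). Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656.

# Appendix

## A Related Work

Chzhen et al. (2025) characterize optimal classifiers under any finite collection of linear constraints that satisfies Slater's condition. Certified fairness imposes linear constraints for every compatible distribution, so their result does not cover it.

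The bounds in Lemma 1 are the classical missing-data and Fréchet bounds (Manski, 2003). Kallus et al. (2022) used such bounds for fairness auditing, and Definition 2 with $K=1$ follows their data combination model. Wang et al. (2020) required fairness under all compatible memberships and gave training algorithms for a model class. We adopt that formulation and solve for the structure of its optimum over all measurable classifiers.

Robust testing studies related problems for capacities and density bands (Huber and Strassen, 1973; Kassam, 1981). Composite Neyman–Pearson theory gives a single score from least favorable mixtures (Rudloff and Karatzas, 2010). Such a score vanishes wherever the test randomizes, so it does not determine the values found in Theorems 2 and 5. That ambiguity can favor randomized decisions is known from treatment choice (Manski, 2007).

Our tools are standard: convex duality, transportation duality and purification.

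## B Extensions

### B.1 Perfect Fairness

**Proposition 1.** *Let $\mathcal P$ be local and $\epsilon=0$. Let $\mathcal X_0$ be the set of inputs at which some $V_m(x)$ is not a singleton. There are real $\mu_m$ and $\nu$ such that, almost everywhere outside $\mathcal X_0$, every Bayes-optimal $f$ equals $1$ where*
$$\eta-c+\nu\omega-\sum_m\mu_m(v_m^1-v_m^0)$$
*is positive and $0$ where it is negative. For DP, EO and PE, $f=r(f)$ almost everywhere on $\mathcal X_0$. With complete data, $\nu=\sum_m\mu_mp_m$.*

Taking $\lambda_m=\mu_mp_m$ extends Corollary 1 to every $\delta\in[0,1]$.

### B.2 Independent and Composite Fairness

The proof of Theorem 1 uses Definition 3 one group at a time and never uses disjointness. It therefore applies to overlapping groups, as does (3).

For Equalized Odds, give EO and PE their own variables $t,\nu,\lambda^\pm$. The constant $1/2$ is strictly feasible for both, so the same proof applies. The grid is the union of the two grids and has at most six points.

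## C Proofs

### C.1 Proof of Lemma 1

The case of complete data is immediate.

For missing features, the bounds follow from $\{O=\{m\}\}\subseteq\{S=m\}\subseteq\{m\in O\}$. To realize a selection, assign each record with $O\supsetneq\{m\}$ and $Y\in T_j$ to $m$ with a suitable probability depending on $(x,j)$. Otherwise assign it to another member of $O$.

For separate sources, the Fréchet inequalities give $F^-\le P(S=m\mid x)\le F^+$, which implies the stated bounds. Conversely, realize the events $\{A_k=m_k\}$ on a circle of length one. Nested arcs give an intersection of length $F^+$. Placing their complements end to end gives $F^-$. Mixtures give all intermediate values, and the other values of each $A_k$ can be filled in proportionally.

Given $v$ in the polygon, choose $P(S=m\mid x)=\max(F^-,v^0+v^1)$. Couple $Y$ with the event $\{S=m\}$ so that this event has mass $v^j$ on $\{Y\in T_j\}$ and its remaining mass on $\{Y\notin T\}$. The defining inequalities make this possible. These constructions, and the vertices of the polygon, are measurable in $x$. ∎

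### C.2 Proof of Lemma 2

Multiply $r_m(f;P)\le u(t)$ by $P(S=m,Y\in T)$. With $v=v_m^P$, this gives
$$E[v^1(f-u(t))+v^0(1-f-u(t))]\le0,$$
which also holds when the group is null. The supremum over $P$ is $C_m^+(f,t)$, attained by selecting at each $x$ the first maximizing generator of $V_m(x)$. The lower constraint is handled in the same way. So statements 1 and 2 are equivalent.

If $m\notin\mathcal M$, then $0\in V_m(x)$ almost everywhere, and hence $\phi_m^\pm\ge0$. Thus $C_m^\pm\le0$ holds exactly when its integrand vanishes almost everywhere. This gives statement 3. ∎

### C.3 Helper Lemmas

**Lemma 3.** *For every $\mathcal P$ and $\epsilon\ge0$, a Bayes-optimal classifier exists.*

*Proof.* The set $\mathcal F$ is weakly compact in $L^2(P_X)$. The risk and each constraint are affine and weakly continuous. The constant $1/2$ has all rates equal to $1/2$, so it is feasible. ∎

**Lemma 4.** *Let $X$ be atomless, and let $G\subset[0,1]$ be finite and contain $0$ and $1$. Let finitely many bounded measurable functions $\chi_i(x,z)$ be affine in $z$ on each closed interval between consecutive points of $G$. For every $f\in\mathcal F$, there is a $G$-valued $f'\in\mathcal F$ with $E\chi_i(X,f')=E\chi_i(X,f)$ for all $i$.*

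*Proof.* We use the theorem of Dvoretzky et al. (1951). On an atomless probability space, for finitely many integrable $g_i$ and a measurable $\beta$ with values in $[0,1]$, there is a measurable set $B$ with $E[g_i\mathbf 1_B]=E[g_i\beta]$ for all $i$.

Write $f=(1-\beta)f_-+\beta f_+$, where $f_-$ and $f_+$ round $f$ down and up to $G$. Apply the theorem to $g_i=\chi_i(\cdot,f_+)-\chi_i(\cdot,f_-)$. Take $f'=f_+$ on $B$ and $f'=f_-$ elsewhere. ∎

**Lemma 5.** *For $h\in\mathcal F$ and $\theta\in\mathbb R^M$, let*
$$Q_m(h,\theta)=E_T\Big[\max_{k\in O}\big(h(X)\mathbf 1[k=m]+\theta_k\big)\Big]-\sum_ka_k\theta_k.$$
*Then*
$$\sup_{P\in\mathcal P_a}E_T\big[h(X)\mathbf 1[S=m]\big]=\min\{Q_m(h,\theta):\theta\in[0,1]^M,\ \theta_m=0\}.$$

*Proof.* A completion is a kernel from $(X,Y,O)$ to $O$. These kernels form a weakly compact convex set. Hence the vectors
$$\big(E_T[h\mathbf 1[S=m]],\ P_T(S=1),\dots,P_T(S=M)\big)$$
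form a compact convex subset of $\mathbb R^{M+1}$. Introduce multipliers $\theta_k$ for the shares, apply the minimax theorem on this set, and maximize pointwise. This shows that the supremum equals $\inf_{\theta\in\mathbb R^M}Q_m(h,\theta)$.

Adding a constant to all coordinates of $\theta$ leaves $Q_m$ unchanged, so take $\theta_m=0$. Let $Z$ be the maximum inside the expectation, and let $J_s=\{k:\theta_k>s\}$. Then
$$Q_m(h,\theta)=\int_{\mathbb R}\Big(P_T(Z>s)-\sum_{k\in J_s}a_k\Big)\,ds.$$
For $s\notin[0,1)$, we have $\{Z>s\}=\{O\cap J_s\ne\emptyset\}$. This event contains $\{S\in J_s\}$ under any completion in $\mathcal P_a$, so the integrand is nonnegative there.

Clipping $\theta$ to $[0,1]$ makes the integrand zero for these $s$ and leaves it unchanged on $[0,1)$. The infimum may therefore be taken over the stated compact set, where continuity gives a minimum. ∎

### C.4 Proofs of Theorem 1 and Corollary 1

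Let $R^*$ be the optimal risk, which is attained by Lemma 3. Define
$$W(b,e)=\inf\big\{R_{cs}(f):(f,t)\in\mathcal D,\ C_m^\pm(f,t)/p_m\le b_m^\pm\ (m\in\mathcal M),\ t-r(f)=e\big\}.$$
This function is convex, nonnegative and nonincreasing in $b$. By Lemma 2, $W(0,0)=R^*$.

For $|e|\le\epsilon/2$ and every $m$,
$$\phi_m^\pm(x,\tfrac12,\tfrac12+e)=-(\epsilon\pm\kappa e)\min_{v\in V_m(x)}(v^1+v^0).$$
So $(\frac12,\frac12+e)\in\mathcal D$, and $C_m^\pm/p_m\le-\epsilon/2$ there for $m\in\mathcal M$. Thus $W$ is finite near the origin. It has a subgradient $-(\lambda,\nu)$ at the origin, and $\lambda\ge0$ by monotonicity.

The subgradient inequality gives $\mathcal L\ge R^*$ on $\mathcal D$. Evaluating at $(\frac12,\frac12)$ gives $\epsilon\|\lambda\|_1\le R_{cs}(\frac12)-R^*\le\frac12$.

For a certifiably fair $f$ with $t=r(f)$,
$$R^*\le\mathcal L(f,t)\le R_{cs}(f).$$
Hence $\min_{\mathcal D}\mathcal L=R^*$, and $f$ is optimal exactly when both inequalities are equalities. The second is an equality exactly when (ii) holds. The first is an equality exactly when (iii) holds and $f$ minimizes $\mathcal L(\cdot,t)$ subject to $f(x)\in I(x,t)$.

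It remains to identify these minimizers. By (1),
$$\mathcal L(f,t)=\mathcal L(0,t)-E\int_0^{f(X)}H(X,s)\,ds.$$
Since $H(x,\cdot)$ is nonincreasing, the inner integral is concave in $f(x)$. Its maximizers on $[0,1]$ form the interval with endpoints
$$z_-(x)=\int_0^1\mathbf 1[H(x,s)>0]\,ds,\qquad z_+(x)=\int_0^1\mathbf 1[H(x,s)\ge0]\,ds.$$
Its maximizers on $I(x,t)$ are therefore $\Pi_{I(x,t)}([z_-,z_+])$. The interval $I(x,t)$ is defined by finitely many affine inequalities with measurable coefficients, so $\Pi_{I(x,t)}z_-(x)$ is a measurable maximizer. Minimization is thus pointwise almost everywhere, which is (i).

Now suppose that (i)–(iii) hold for arbitrary multipliers. Then $(f,t)$ minimizes $\mathcal L$ on $\mathcal D$, so every certifiably fair $g$ satisfies
$$R_{cs}(f)=\mathcal L(f,t)\le\mathcal L(g,r(g))\le R_{cs}(g).$$

For Corollary 1, complete data gives $I=[0,1]$ and $\gamma_m^\pm=(v_m^1-v_m^0)/p_m$. Moreover, $\mathcal L$ is affine in $t\in\mathbb R$ with slope $\nu-\kappa\Lambda$. Since it is bounded below, $\nu=\kappa\Lambda$. ∎

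### C.5 Proof of Theorem 2

Fix $t=r(f)$. For DP, EO and PE, we have $v^0=0$, so
$$\phi_m^+=U_m(z-u)_+-L_m(u-z)_+,\qquad \phi_m^-=U_m(\ell-z)_+-L_m(z-\ell)_+.\tag{5}$$

For AP, a kink of $\phi_m^+$ at $z$ requires two distinct maximizers in $V_m(x)$. The vector $(z-u,1-z-u)$ is then orthogonal to an edge of $V_m(x)$, where a segment counts as its own edge. By Lemma 1, edges are parallel to $(1,0)$ or $(0,1)$, or also to $(1,-1)$ for separate sources. These directions give $z=u$, $z=1-u$ and $z=1/2$. The same argument applies to $\phi_m^-$ with $\ell$ in place of $u$.

In every case, then, each $\phi_m^\pm$ is affine between consecutive points of $G$, and $H(x,\cdot)$ is constant there. For $m\notin\mathcal M$ these functions are also nonnegative, so the endpoints of $I(x,t)$ lie in $G$. Formula (2) now gives $f(x)\in G$ away from ties.

Differentiating (5) gives $H_1,H_2,H_3$. If $U_m(x)>0$ for some $m\notin\mathcal M$, then $I(x,t)=[\ell,u]\cap[0,1]$. Otherwise $I(x,t)=[0,1]$. This proves (3) with the stated convention.

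If $X$ is atomless, apply Lemma 4 to $(c-\eta)z$, $\omega z$ and all the $\phi_m^\pm(x,z,t)$. The resulting $G$-valued classifier has the same risk, overall rate and constraint values as $f$. ∎

### C.6 Proof of Theorem 3

Let $X$ be uniform on $[0,1]$ and $c=1/2$. Partition $[0,1]$ into $B,B_0,B_1$ with masses $1-\rho,\rho/2,\rho/2$. Split each into equal halves, with $\eta=3/4$ on the positive half and $\eta=1/4$ on the negative half. Put $O=\{1,2\}$ if $X\in B_j$ and $Y\in T_j$ for some $j$, and $O=\{1\}$ otherwise. Note that $\pi\ge1/2$.

Group 2 can be empty. With $t=r(f)$, its constraints say that $f\in[\ell(t),u(t)]$ on $B_1$. For AP they also say that $1-f\in[\ell(t),u(t)]$ on $B_0$. Group 1 always has $P_T$-mass at least $1-2\rho$, so $|r_1-t|\le2\rho$.

The rule $\mathbf 1[\eta>1/2]$ has rate $t_0=1/2,\ 3/4,\ 1/4,\ 1/4$ for DP, EO, PE and AP. By the assumption on $\delta$, for small $\rho$ every $t\in J=[t_0-2\rho,t_0+2\rho]$ satisfies
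$$0<\ell(t)\le t-2\rho,\qquad t+2\rho\le u(t)<1,$$
and also $u(t)<1/2$ for AP.

For $t\in J$, let $f_t$ take the largest value that group 2 permits on each positive half, and the smallest on each negative half. It takes four distinct values, or six for AP. Any classifier that agrees with $\mathbf 1[\eta>1/2]$ on $B$ has its rate in $J$. So the continuous map $t\mapsto r(f_t)$ has a fixed point in $J$, and at that point $f_t$ is certifiably fair.

For each of the three sets, take the mean of $f$ on its positive half minus the mean on its negative half. The risk is a constant minus a combination of these differences with positive weights. For a certifiably fair $f$, each difference is at most $2\epsilon$ on a constrained set and at most $1$ on the others.

The fixed-point classifier attains all these bounds, so every optimal $f$ does too. This forces $r(f)\in J$ and $f=f_{r(f)}$ almost everywhere. ∎

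### C.7 Proof of Theorem 4

Suppose that $f$ is deterministic and certifiably fair with $t=r(f)\in(0,1)$. Replacing $f$ by $1-f$ if needed, assume $t\le1/2$. The event $\mathcal G=\{Y\in T_{f(X)}\}$ is determined by $(X,Y)$.

Fix $m$. Consider a completion that assigns a record with $O\supsetneq\{m\}$ to $m$ exactly when $\mathcal G$ fails. For this completion, $r_m\ge\delta t$ reads
$$(1-\delta t)\,P_T(\mathcal G,\ O=\{m\})\ge\delta t\,P_T(\mathcal G^c,\ m\in O).\tag{6}$$
This also holds if the group is null. Summing over $m$ gives $(1-\delta t)qt\ge\delta t\,d(1-t)$. Hence
$$\delta d\le q\,\frac{1-\delta t}{1-t}\le(2-\delta)q,$$
which contradicts (4).

For sharpness, this completion attains $C_m^-(f,t)$, so (6) is equivalent to the lower constraint for group $m$. Under the stated conditions and $t=1/2$, it reduces to $\delta d\le(2-\delta)q$. Applying this to $1-f$ gives the upper constraint. ∎

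### C.8 Proof of Theorem 5

**(a)** Certified fairness says that the convex functionals
$$\bar C_m^+(f)=\sup_Pr_m(f;P)-u(r(f)),\qquad \bar C_m^-(f)=\sup_Pr_m(1-f;P)-1+\ell(r(f))$$
are nonpositive. Each equals $-\epsilon$ at $f\equiv1/2$. The subgradient argument of Section C.4 gives $\lambda\ge0$ such that every optimal $f$ minimizes $R_{cs}+\sum_m(\lambda_m^+\bar C_m^++\lambda_m^-\bar C_m^-)$ over $\mathcal F$.

Fix such an $f$. Let $\theta^{m+}$ and $\theta^{m-}$ be minimizers in Lemma 5 for $h=f$ and $h=1-f$. In the objective at a general $g\in\mathcal F$, replace the suprema by $Q_m(g,\theta^{m+})/a_m$ and $Q_m(1-g,\theta^{m-})/a_m$. This can only increase the objective and leaves its value at $f$ unchanged. So $f$ also minimizes the new objective.

The new objective is a constant minus $E\int_0^{g(X)}H(X,s)\,ds$, with $H$ as stated. Pointwise minimization, as in Section C.4, gives (2).

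**(b)** With these vectors, $f$ satisfies
$$Q_m(f,\theta^{m+})\le a_mu(r(f)),\qquad Q_m(1-f,\theta^{m-})\le a_m\big(1-\ell(r(f))\big).\tag{7}$$
By Lemma 5, any classifier that satisfies (7) for some admissible vectors is certifiably fair.

Let $G=\{0=s_0<\dots<s_n=1\}$ consist of $0$, $1$, all $\theta_k^{m+}$ and all $1-\theta_k^{m-}$. The integrands in (7) are affine in $f(x)$ between consecutive points of $G$. By Lemma 4, we may assume that $f$ is $G$-valued.

We now move the levels while keeping their order. For $g\in\mathbb R^n$ with $g\ge0$ and $\sum_ig_i=1$, put $\sigma(s_i)=g_1+\dots+g_i$. Make the replacements
$$f\mapsto\sigma(f),\qquad\theta_k^{m+}\mapsto\sigma(\theta_k^{m+}),\qquad\theta_k^{m-}\mapsto1-\sigma(1-\theta_k^{m-}).$$
The vectors remain admissible. Because $\theta_m^{m\pm}=0$, each maximum in (7) is a maximum of points of $G$ or of points of $1-G$. The maps $\sigma$ and $s\mapsto1-\sigma(1-s)$ are nondecreasing, so they commute with these maxima.

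The risk and the $2M$ inequalities (7) are therefore affine in $g$. The choice $g_i=s_i-s_{i-1}$ is feasible and has optimal risk. An optimal vertex of this linear program has at most $2M+1$ nonzero coordinates. The corresponding $\sigma(f)$ is Bayes-optimal and takes at most $2M+2$ values.

**(c)** *Construction.* Choose $1/2>y_1>\dots>y_M>\epsilon$. Put $\beta_1=4$ and $\beta_2=\dots=\beta_{M-1}=1$, and define $\beta_M$ by
$$\sum_{k=1}^M\beta_k(M-k-\tfrac32)=0.\tag{8}$$
The terms with $k<M$ sum to at least $3/2$, so $\beta_M>0$. Define
$$h_m=\sum_{k<m}\beta_k+\frac{\beta_m}2,\qquad a_m=\frac1\epsilon\Big(\sum_{k<m}\beta_ky_k+\frac{\beta_my_m}2\Big)>h_m.$$
Rescale $\beta$ so that $\sum_ma_m=1$. By (8), $\sum_mh_m=2\sum_k\beta_k$, and this sum is less than $1$.

Let $X$ be uniform on $[0,1]$. Choose disjoint sets $N_k^+$ and $N_k^-$, each of mass $\beta_k$. Let $N$ be their union and $B$ its complement. On $N$, put $O=[M]$. On $B$, put $O=\{m\}$ with probability proportional to $a_m-h_m$, independently of $(X,Y)$. Define
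$$\psi_m^\pm=\sum_{k<m}\mathbf 1_{N_k^\pm}+\tfrac12\mathbf 1_{N_m^\pm}.$$
Take $c=1/2$. Let $\eta=\frac12+\frac1{4M}\sum_m(\psi_m^+-\psi_m^-)$ on $N$, and let $\eta$ be $3/4$ and $1/4$ on two equal halves of $B$.

*Optimality.* The possible functions $P(S=m\mid X)\mathbf 1_N$ are exactly the $[0,1]$-valued $\psi$ supported on $N$ with $E\psi=h_m$. Indeed, the remaining mass on $N$ can be shared among the other groups in proportion to $h_k$.

Let $b$ be the mean of $f$ on $B$, and let $t=Ef$. Certified fairness says that
$$a_m\ell(t)\le(a_m-h_m)b+E[\psi f]\le a_mu(t)\tag{9}$$
for all $m$ and all such $\psi$. In particular,
$$E[(\psi_m^+-\psi_m^-)f]\le2\epsilon a_m.\tag{10}$$

Let $f^*=\mathbf 1[\eta>1/2]$ on $B$ and $f^*=\frac12\pm y_k$ on $N_k^\pm$. It has $b=t=1/2$. The extreme values of $E[\psi f^*]$ are $h_m/2\pm\epsilon a_m$, attained at $\psi_m^\pm$. So $f^*$ satisfies (9) and attains equality in (10). It also minimizes the risk on $B$. By the choice of $\eta$, it is optimal.

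*Uniqueness.* Any optimal $f$ agrees with $f^*$ on $B$ and attains equality in (10). So $\psi_m^+$ attains the upper bound in (9), and $\psi_m^-$ attains the lower bound. Since $\psi_m^\pm=1/2$ on $N_m^\pm$, the function $f$ must be almost everywhere constant there. Otherwise, moving mass of $\psi_m^\pm$ within that set would violate (9).

Put $\tau=\kappa(t-\frac12)/\epsilon$. The equalities in (9) read $E[\psi_m^\pm(f-\frac12)]=\epsilon a_m(\tau\pm1)$. This triangular system gives $f=\frac12+(\tau\pm1)y_k$ on $N_k^\pm$. Averaging,
$$t-\tfrac12=\kappa(t-\tfrac12)\,\frac{2\sum_k\beta_ky_k}{\epsilon}.$$
From $\sum_ma_m=1$ we get $\epsilon=\sum_k\beta_ky_k(M-k+\frac12)$. With (8), this yields
$$\epsilon-2\sum_k\beta_ky_k=\sum_k\beta_k(y_k-y_{M-1})(M-k-\tfrac32)>0,$$
because every term is nonnegative and the first is positive. Since $\kappa\le1$, we conclude that $t=1/2$ and $f=f^*$. Its values are $0$, $1$ and the $2M$ numbers $\frac12\pm y_k$. ∎

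### C.9 Proof of Theorem 6

By Lemma 1, $p_m>0$ exactly for the groups listed in step 1, and
$$nC_m^+(f,t)=\sum_{O_i=\{m\}}(e_i-u(t))+\sum_{O_i\supsetneq\{m\}}(e_i-u(t))_+.$$
The analogous formula holds for $C_m^-$.

For groups outside $\mathcal M$, these constraints together require $\ell(t)\le e_i\le u(t)$ whenever $O_i\not\subseteq\mathcal M$. Step 3 imposes exactly this. For groups in $\mathcal M$, step 4 imposes the constraints with $\xi_i^\pm$ bounding the positive parts. By Lemma 2, the feasible classifiers are exactly the certifiably fair ones.

Finally, $|\mathcal M|\le n$. The number $|O_i|$ is a product of $K$ integers, and $|O_i\cap\mathcal M|$ takes $O(nK)$ comparisons to compute. The program can therefore be built and solved in polynomial time. ∎

### C.10 Proof of Proposition 1

Here $\ell(t)=u(t)=t$. The sum $\phi_m^++\phi_m^-\ge0$ is the oscillation of $v^1(z-t)+v^0(1-z-t)$ over $V_m(x)$. Let $\mathcal D_0$ be the set of $(f,t)\in\mathcal F\times\mathbb R$ for which all these oscillations vanish almost everywhere.

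Fix $P_0\in\mathcal P$, and put $\Phi_m(f,t)=E[v^1(f-t)+v^0(1-f-t)]$ with $v=v_m^{P_0}$. By Lemma 2, $f$ is certifiably fair with rate $t$ exactly when $(f,t)\in\mathcal D_0$ and the affine map $\Phi=((\Phi_m)_m,\ t-r(f))$ vanishes.

The set $\mathcal D_0$ is convex, contains $(\frac12,\frac12)$, and is invariant under $(f,t)\mapsto(1-f,1-t)$. This substitution changes the sign of $\Phi$. Hence $0$ lies in the relative interior of $\Phi(\mathcal D_0)$. The convex function
$$b\mapsto\inf\{R_{cs}(f):(f,t)\in\mathcal D_0,\ \Phi(f,t)=b\}$$
therefore has a subgradient $-(\mu,\nu)$ at $0$. So every optimum minimizes $R_{cs}+\sum_m\mu_m\Phi_m+\nu(t-r(f))$ on $\mathcal D_0$.

Membership in $\mathcal D_0$ does not restrict $f$ outside $\mathcal X_0$, and pointwise minimization there gives the threshold form. For DP, EO and PE, the oscillation is $(U_m-L_m)|f-t|$, so $f=t$ on $\mathcal X_0$. With complete data, $t$ is unrestricted, so its coefficient $\nu-\sum_m\mu_mp_m$ is zero. ∎

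## D Limitations and Future Directions

The results assume a known distribution of $(X,Y)$. Theorem 6 is exact for the distribution on the given records and makes no claim about new samples. With complete data we recover the known threshold form, so the gain lies in the weaker information required.

We have not shown that seven values are needed for AP with separate sources. Theorem 5 does not cover AP, and its lower bound is proved only for DP. Finite-sample rates and partly observed labels are left open.
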